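# The Minimax Regret of Tracking Adversarial Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax regret for linear quadratic tracking of adversarial targets. For every stabilizable system, the minimax regret against affine policies over $T$ rounds, with targets of norm at most $G$, is $\kappa G^2\log T+O(\log\log T)$. The constant $\kappa$ is given by a variational formula in the system matrices. We also give a closed-form algorithm whose constant is computed from a Riccati equation. When the input matrix has full row rank, this algorithm is minimax optimal up to an additive constant.

## 1. Introduction

Suppose a motorized camera must keep an animal in view. The animal goes where it likes, and a command sent to the motors takes effect only later. The camera therefore pays twice: for not knowing where the animal will be, and for being slow to act on what it learns. This paper computes the combined price.

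We use the model of Abbasi-Yadkori, Bartlett and Kanade (2014):

$$x_1=0,\qquad x_{t+1}=Ax_t+Ba_t,\qquad \ell_t(x,a)=(x-g_t)^\top Q(x-g_t)+a^\top a .$$

States lie in $\mathbb R^n$, actions lie in $\mathbb R^d$, and $A,B,Q$ are known. The target $g_t$ has norm at most $G$ and is revealed after $a_t$ is chosen. Let $\Pi$ be a class of affine policies, and let $x_t^\pi$ be the states generated by $\pi$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t,a_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(x^\pi_t,\pi(x_t^\pi)).$$

We write $R_T$ for the supremum of the expected regret over target sequences. The minimax regret $R_T^*$ is the infimum of $R_T$ over all algorithms, which may randomize and may know $T$.

Abbasi-Yadkori et al. (2014, Theorem 5) proved $R_T=O(\log^2T)$ for their FTL-MDP algorithm. They noted an asymptotic $O(\log T)$ bound and asked for a finite-time one with polynomial constants. Later work added disturbances and more general losses. Polylogarithmic regret is known under stochastic disturbances (Agarwal et al., 2019) and adversarial ones (Foster and Simchowitz, 2020; Simchowitz, 2020). The $O(\log^3T)$ method of Foster and Simchowitz extends to moving targets. Xu (2026) obtains $O(nd\log T)$ against linear feedback for strongly convex losses. He also relates minimax control regret to learning with switching costs, up to a factor that depends on the system. Bhatia and Sridharan (2020) give general minimax bounds for learning with dynamics. These works cover broader settings than ours, but none identifies the optimal constant for tracking.

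Without dynamics the constant is known. Predicting points of the unit ball under square loss has minimax regret $\log T-\log\log T+o(1)$ (Takimoto and Warmuth, 2000; Abernethy et al., 2009). Koolen et al. (2014) treat Mahalanobis losses, and Weinberger and Ordentlich (2002) show how to handle a pure delay.

We solve the problem with dynamics, assuming that $\Pi$ can reach the best steady state for each constant target.

- For every stabilizable system, $R_T^*=\kappa G^2\log T+O(\log\log T)$, where $\kappa$ depends only on $(A,B,Q)$ (Theorem 4).
- A closed-form algorithm has regret at most $\gamma G^2(\log T-\log\log T)$ plus a polynomial constant, where $\gamma$ is an explicit eigenvalue. On every system, $\gamma$ is the best possible coefficient in bounds that adapt to the energy of the targets (Theorem 13).
- If $B$ has rank $n$, then $\kappa=\gamma$, and we determine $R_T^*$ up to an additive constant (Corollary 14).
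- The leading constant of FTL-MDP can exceed $\kappa$ by an arbitrarily large factor, even for scalar systems. A sharper analysis of that algorithm therefore could not give these results (Proposition 15).

The main idea is that a deviation of size $1/t$ from a steady state has summable quadratic cost, while its correlation with the targets contributes at order $\log T$. Choosing these deviations is a separate game in which control is free. Its value per round is $\kappa$.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$ for $M\succeq0$, and $M^\dagger$ for the pseudo-inverse. Let $S_t=g_1+\dots+g_t$. The letter $C$ denotes constants that depend only on $(A,B,Q)$ and may change between occurrences. The $O(1)$ terms in the theorems may also depend on $G$ and $\Pi$.

Dividing targets, states and actions by $G$ divides all losses by $G^2$. We therefore give algorithms and proofs for $G=1$.

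## 3. Tracking Adversarial Targets

**Assumption A1. (Stabilizability)** The pair $(A,B)$ is stabilizable, $B\ne0$, and $Q\succ0$.

A *steady state* is a pair $(x,a)$ with $x=Ax+Ba$. Let the columns of $\binom YZ$ be a basis of the steady states, normalized so that $Y^\top QY+Z^\top Z=I$. Put

$$H=YY^\top,\qquad X=HQ,\qquad U=ZY^\top Q,\qquad W=QHQ .$$

Then $X=AX+BU$ and $W=QX=X^\top QX+U^\top U$. The steady state $(Yw,Zw)$ has total loss $\sum_t\|g_t\|_Q^2+T\|w\|^2-2w^\top Y^\top QS_T$. Hence the best one is $(XS_T/T,\,US_T/T)$, with loss

$$L_T^*=\sum_{t=1}^T\|g_t\|_Q^2-\frac{\|S_T\|_W^2}{T}.\tag{1}$$

Since $Y^\top Q(X-I)+Z^\top U=0$, the columns of $\binom{Q(X-I)}{U}$ are orthogonal to the kernel of $(A-I\;\;B)$. So some matrix $\Lambda$ satisfies $Q(X-I)=(A-I)^\top\Lambda$ and $U=B^\top\Lambda$. Expanding squares gives, for all $x,a,\mu$,

$$\begin{aligned}\ell_t(x,a)-\|g_t\|_Q^2={}&\|x-X\mu\|_Q^2+\|a-U\mu\|^2-\|\mu\|_W^2\\&-2x^\top Q(g_t-\mu)+2(\Lambda\mu)^\top(Ax+Ba-x).\end{aligned}\tag{2}$$

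We also need the Riccati equation for state weight $Q^2$ and no action cost. Proofs omitted from the main text are in Appendix A.

**Lemma 1.** *There is $P\succeq Q^2$ such that $K_0=(B^\top PB)^\dagger B^\top PA$ and $F=A-BK_0$ satisfy*

$$P=Q^2+F^\top PF,\qquad B^\top PF=0 .$$

*In particular, $\|Fx\|_P\le\rho_0\|x\|_P$ for some $\rho_0<1$ and all $x$.*

It follows that $\Lambda=(F-I)^{-\top}(Q(X-I)-K_0^\top U)$. Also $Y\neq0$, because each vector $(I-F)^{-1}Bc$ is the state component of a steady state.

Figure 1 shows our algorithm. It plans a state and an action, and follows the plan by feedback. This device is standard, and Xu (2026) develops it in general form. The new part is the *corrector*, which chooses the deviations from a steady state. We use one of two weight sequences:

- The *plain* weights are $\alpha_t=1/t$.
- The *shrunk* weights are $\alpha_T=1/T$ and $\alpha_{t-1}=\alpha_t+\alpha_t^2$. Takimoto and Warmuth (2000) introduced them and proved that $\sum_{t\le T}\alpha_t=\log T-\log\log T+O(1)$.

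> Set $\eta_1=0$. In round $t=1,2,\dots$:
>
> 1. Let $\mu_t=\alpha_tS_{t-1}$ and $\tilde\mu_t=\mu_t+\alpha_tQ^{-1}\Lambda\mu_t$.
> 2. Get $u_t$ from the corrector. Plan $\hat x_t=X\tilde\mu_t+\alpha_t\eta_t$ and $\hat a_t=U\tilde\mu_t+\alpha_tu_t$.
> 3. Play $a_t=\hat a_t-K_0(x_t-\hat x_t)$. Observe $g_t$ and let $e_t=g_t-\mu_t$.
> 4. Get a jump $j_t$ from the corrector. Set $\eta_{t+1}=A\eta_t+Bu_t-Xe_t+j_t$.

*Figure 1. Tracking with a corrector.*

Section 4 shows that, with plain weights, the main term of the regret is $\sum_t f(\eta_t,e_t)/t$, where

$$f(\eta,e)=\|e\|_W^2-2\eta^\top Qe .$$

To interpret this cost, suppose there are no jumps. Put $y_t=\eta_t+X\sum_{i<t}e_i$ and $v_t=u_t+U\sum_{i<t}e_i$. Then

$$y_{t+1}=Ay_t+Bv_t,\qquad \sum_{t=1}^Nf(\eta_t,e_t)=\Big\|\sum_{t=1}^Ne_t\Big\|_W^2-2\sum_{t=1}^Ny_t^\top Qe_t.\tag{3}$$

The adversary thus wants fluctuations with a large sum, with which no controller can correlate.

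**Definition 1.** *A* block *is a finitely supported random sequence $e_1,\dots,e_N$ in $\mathbb R^n$. Its* value *is $\mathbb E\|\sum_te_t\|_W^2$. It is* neutral *if*

$$\mathbb E\sum_{t=1}^Ny_t^\top Qe_t=0$$

*whenever $y_1$ is deterministic and $y_{t+1}=Ay_t+Bv_t$, with each $v_t$ a function of $e_1,\dots,e_{t-1}$. It is* admissible with centre $\theta$ *if it is neutral, $\|\theta\|\le1$, and always $\|\theta+e_t\|\le1$. Let $\sigma_N$ be the supremum of the values of admissible blocks of length $N$, and set*

$$\kappa=\sup_{N\ge1}\frac{\sigma_N}{N}.$$

Testing with constant trajectories $y_t=Xw$ shows that every neutral block satisfies

$$W\,\mathbb E\sum_te_t=0.\tag{4}$$

The optimal corrector plays against a slightly enlarged set. For $\|\theta\|\le1$ and $\delta\in(0,1]$, choose a polytope $D$ with

$$\{e:\|\theta+e\|\le1+\delta\}\subseteq D\subseteq\{e:\|\theta+e\|\le1+2\delta\}.$$

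Define $V_0=0$ and

$$V_k(\eta)=\min_u\max_{e\in D}\big[f(\eta,e)+V_{k-1}(A\eta+Bu-Xe)\big].\tag{5}$$

*Optimal play for $N$ rounds* starts from $\eta=0$ and makes no jumps. With $k$ rounds left, it uses a minimizer in (5) that is orthogonal to $\ker B$. For $k=1$ it uses $u=0$.

**Lemma 2.** *The minima in (5) are attained and can be found by linear programming. Moreover:*

*(i) Each $V_k$ is convex, nonnegative and $C$-Lipschitz.*

*(ii) Against any $e_1,\dots,e_N\in D$, optimal play keeps $\eta_1,\dots,\eta_{N+1}$ and $u_1,\dots,u_N$ within norm $C/\delta^2$. Every partial sum of its costs is at most $V_N(0)$.*

*(iii) $V_N(0)\le(1+2\delta)^2\sigma_N+C/\delta$.*

**Lemma 3.** *The constant $\kappa$ is finite, and $\kappa-CN^{-1/3}\le\sigma_N/N\le\kappa$ for all $N$.*

> Use plain weights and a cap $N_0\in\{1,2,\dots,\infty\}$. For an epoch that starts in round $\tau$:
>
> 1. Set $N=\min\{\lfloor\sqrt\tau\rfloor,N_0\}$, $\delta=N^{-1/3}$ and $\theta=\mu_\tau$.
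> 2. Use optimal play for $N$ rounds.
> 3. In the last of these rounds, use the jump to reset $\eta$ to zero. Start a new epoch.

*Figure 2. The minimax corrector.*

Our remaining assumptions concern the comparison class.

**Assumption A2. (Stable policies)** There are $K',C',L'$ and $\rho<1$ such that each $\pi\in\Pi$ has the form $\pi(x)=-Kx+c$, with $\|K\|\le K'$, $\|c\|\le C'$ and $\|(A-BK)^k\|\le L'\rho^k$ for all $k\ge0$.

**Assumption A3. (Richness)** For each $\|\theta\|\le G$, the state and action of some $\pi\in\Pi$ converge to $(X\theta,U\theta)$.

The class of Abbasi-Yadkori et al. (2014) satisfies A2 with $L'=1$. It satisfies A3 once $C'\ge G\|U+KX\|$ for one of its gains $K$, since we may take $c=(U+KX)\theta$.

**Theorem 4.** *Under A1 and A2, the algorithm of Figures 1 and 2 with $N_0=\infty$ satisfies, for all $T$,*

$$R_T\le\kappa G^2\log T+O(1).$$

*If A3 also holds, then*

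$$R_T^*\ge\kappa G^2(\log T-6\log\log T)-O(1).$$

*In particular, $R_T^*/\log T\to\kappa G^2$. With a finite cap $N_0$, the upper bound holds with $\kappa+CN_0^{-1/3}$ in place of $\kappa$.*

The algorithm is deterministic and does not need to know $T$. Its linear programs have size exponential in the epoch length. With a finite cap, their size is bounded independently of $T$.

## 4. Analysis

Like Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2014), we split the regret into a main term and two transient terms. Write $\mathrm{Reg}_T=\mathcal A_T+\mathcal B_T+\mathcal C_T$, where

$$\begin{aligned}\mathcal A_T&=\sum_t\big(\ell_t(x_t,a_t)-\ell_t(\hat x_t,\hat a_t)\big),\\ \mathcal B_T&=\sum_t\ell_t(\hat x_t,\hat a_t)-L_T^*,\\ \mathcal C_T&=L_T^*-\inf_{\pi\in\Pi}\sum_t\ell_t(x_t^\pi,\pi(x_t^\pi)).\end{aligned}$$

We bound these terms for an arbitrary corrector, in terms of

$$\Omega_T=1+\sum_{t=1}^T\frac{\|\eta_{t+1}\|^2+\|u_t\|^2}{t^2}.$$

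**Lemma 5.** *For both weight sequences, $\|\mu_t\|\le1$. For $t<T$,*

$$\|\mu_{t+1}-\mu_t\|\le\frac2t,\qquad\|\alpha_{t+1}\mu_{t+1}-\alpha_t\mu_t\|\le\frac3{t^2},\qquad\|\mu_{t+1}-\mu_t-\alpha_te_t\|\le\frac4{t^2}.$$

*For every $J\succeq0$,*

$$\Big|\sum_{t=1}^T\alpha_t\big(\|g_t\|_J^2-\|e_t\|_J^2-\|\mu_t\|_J^2\big)\Big|\le C\|J\|.\tag{6}$$

*Proof.* Both sequences satisfy

$$\alpha_t\le t^{-1},\qquad 0\le\alpha_t-\alpha_{t+1}\le t^{-2},\qquad 0\le\alpha_t-\alpha_{t+1}-\alpha_{t+1}^2\le t^{-3}.$$

Thus $\|\mu_t\|\le1$. The identity $\mu_{t+1}-\mu_t=\alpha_tg_t-(\alpha_t-\alpha_{t+1})S_t$ gives the first increment bound, and the second follows from the first. The third follows from

$$\mu_{t+1}-\mu_t-\alpha_te_t=\alpha_t\mu_t-\alpha_{t+1}\mu_{t+1}-(\alpha_t-\alpha_{t+1}-\alpha_{t+1}^2)S_t .$$

The summand in (6) is $2\alpha_t\mu_t^\top Je_t$. For $t<T$, it is within $C\|J\|/t^2$ of $\|\mu_{t+1}\|_J^2-\|\mu_t\|_J^2$, which telescopes. The last summand is at most $4\|J\|$ in absolute value. □

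### 4.1. Bounding $\mathcal A_T$

**Lemma 6.** $\mathcal A_T\le C\sum_t\alpha_t\|j_t\|+C\Omega_T$.

*Proof.* For $t<T$, the plan violates the dynamics by

$$\begin{aligned}d_t&=\hat x_{t+1}-A\hat x_t-B\hat a_t\\&=X(\tilde\mu_{t+1}-\tilde\mu_t-\alpha_te_t)-(\alpha_t-\alpha_{t+1})\eta_{t+1}+\alpha_tj_t .\end{aligned}$$

By Lemma 5, $\|d_t\|\le\alpha_t\|j_t\|+C(1+\|\eta_{t+1}\|)/t^2$. The update for $\eta$ gives $\|j_t\|\le C(1+\|\eta_t\|+\|u_t\|+\|\eta_{t+1}\|)$. Hence

$$\sum_t\|d_t\|\le\sum_t\alpha_t\|j_t\|+C\Omega_T,\qquad\sum_t\|d_t\|^2\le C\Omega_T .$$

The error $z_t=x_t-\hat x_t$ satisfies $z_1=0$ and $z_{t+1}=Fz_t-d_t$. Since $\sum_k\|F^k\|\le C$, Young's convolution inequality gives $\sum_t\|z_t\|^p\le C\sum_t\|d_t\|^p$ for $p=1,2$. Finally, expanding the quadratic loss gives

$$\ell_t(x_t,a_t)-\ell_t(\hat x_t,\hat a_t)\le C\Big(\|z_t\|+\|z_t\|^2+\frac{\|\eta_t\|^2+\|u_t\|^2}{t^2}\Big).$$

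Summing over $t$ proves the lemma. □

### 4.2. Bounding $\mathcal B_T$

Let $\chi=0$ for plain weights and $\chi=1$ for shrunk weights.

**Lemma 7.** $\mathcal B_T\le\sum_t\alpha_t\big(f(\eta_t,e_t)+\chi\|\mu_t\|_W^2+C\|j_t\|\big)+C\Omega_T$.

*Proof.* Apply (2) to $(\hat x_t,\hat a_t)$ with $\mu=\mu_t$. The first two squares sum to at most $C\Omega_T$. For the last two terms, note that

$$\begin{aligned}\hat x_t^\top Qe_t&=\mu_t^\top We_t+\alpha_t\eta_t^\top Qe_t+\alpha_t(\Lambda\mu_t)^\top Xe_t,\\A\hat x_t+B\hat a_t-\hat x_t&=\alpha_t(\eta_{t+1}-\eta_t-j_t+Xe_t).\end{aligned}$$

The two occurrences of $(\Lambda\mu_t)^\top Xe_t$ cancel, which is why the plan uses $\tilde\mu_t$. Summation by parts and Lemma 5 give $\sum_t\alpha_t(\Lambda\mu_t)^\top(\eta_{t+1}-\eta_t)\le C\Omega_T$. By (1),

$$\mathcal B_T\le\sum_t\big(\|\mu_t\|_W^2-2\mu_t^\top Wg_t\big)+\frac{\|S_T\|_W^2}T+\sum_t\alpha_t\big(C\|j_t\|-2\eta_t^\top Qe_t\big)+C\Omega_T .$$

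Telescoping $\alpha_t\|S_t\|_W^2$, as in the problem without dynamics, gives

$$\begin{aligned}&\sum_t\big(\|\mu_t\|_W^2-2\mu_t^\top Wg_t\big)+\frac{\|S_T\|_W^2}T\\&\qquad=\sum_t\alpha_t\|g_t\|_W^2-\sum_{t\ge2}(\alpha_{t-1}-\alpha_t-\alpha_t^2)\|S_{t-1}\|_W^2 .\end{aligned}\tag{7}$$

For shrunk weights the last sum vanishes. For plain weights its $t$-th term is $\|\mu_t\|_W^2/(t-1)\ge\alpha_t\|\mu_t\|_W^2$. Now apply (6) with $J=W$. □

### 4.3. Bounding $\mathcal C_T$

**Lemma 8.** *Under A2, $\mathcal C_T\le O(1)$. Under A2 and A3, $|\mathcal C_T|=O(1)$.*

*Proof.* The state $x_t^\pi=\sum_{k=0}^{t-2}(A-BK)^kBc$ is uniformly bounded and lies within $L'\|B\|C'\rho^{t-1}/(1-\rho)$ of its limit. So the total loss of $\pi$ is within $O(1)$ of the loss of its limiting steady state, uniformly over $\Pi$. The latter loss is at least $L_T^*$. Under A3, it equals $L_T^*$ for some $\pi$. □

### 4.4. Bounding the Regret from Below

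By Lemma 8, it suffices to bound $\overline{\mathrm{Reg}}_T=\sum_t\ell_t(x_t,a_t)-L_T^*$. We use random targets that are independent of the algorithm. By conditioning on the algorithm's random seed, we may assume it is deterministic.

Split the rounds into fixed consecutive intervals, indexed by $i$. Let $\mathbb E_i$ denote expectation given everything before interval $i$. In this subsection, $\mu_t$ and $e_t$ are chosen by the adversary.

**Lemma 9.** *Let $g_t=\mu_t+e_t$, where all variables have finite support. On interval $i$, suppose that $\mu_t$ equals a vector $m_i$ determined by the past, that $\|m_i\|\le1$, and that the $e_t$ form a neutral block given the past. Put $\Delta_i=m_{i+1}-m_i$. Then every algorithm satisfies*

$$\mathbb E\,\overline{\mathrm{Reg}}_T\ge\frac{\mathbb E\|S_T\|_W^2}T-\sum_t\mathbb E\|\mu_t\|_W^2-C\Big(1+\sum_i\mathbb E\|\Delta_i\|^2+\sum_i\mathbb E\|\mathbb E_i\Delta_i\|\Big).$$

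*Proof.* Put $\xi_t=x_t-X\mu_t$ and $\psi_t=a_t-U\mu_t$. Sum (2) with $\mu=\mu_t$ and use (1). By neutrality, $\mathbb E\sum_tx_t^\top Qe_t=0$. Let $r_i$ be the first round of interval $i+1$. Summation by parts gives

$$\begin{aligned}2\sum_t(\Lambda\mu_t)^\top(x_{t+1}-x_t)={}&2(\Lambda\mu_T)^\top(X\mu_T+A\xi_T+B\psi_T)\\&-2\sum_i(\Lambda\Delta_i)^\top(Xm_i+X\Delta_i+\xi_{r_i}).\end{aligned}$$

The first term on the right is at least $-C-\frac12(\|\xi_T\|_Q^2+\|\psi_T\|^2)$. The contribution of index $i$ has expectation at least

$$-C\,\mathbb E\|\mathbb E_i\Delta_i\|-C\,\mathbb E\|\Delta_i\|^2-\tfrac12\mathbb E\|\xi_{r_i}\|_Q^2 .$$

The first two squares in (2) absorb the terms in $\xi$ and $\psi$. □

Next we let the centre follow the running average of the targets. This adapts an idea from the problem without dynamics (Abernethy et al., 2009).

**Lemma 10.** *Let $T$ exceed an absolute constant. Take an admissible block of value $\sigma$ and length $N\le\lceil\log^3T\rceil$. There are random targets in the unit ball for which every algorithm has*

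$$\mathbb E\,\overline{\mathrm{Reg}}_T\ge\frac\sigma N(\log T-6\log\log T)-C .$$

*If the block has centre $0$ and energy $b=\mathbb E\sum_{t\le N}\|e_t\|^2$, these targets also satisfy $\mathbb E\sum_t\|g_t\|^2/t\le(b/N)\log T+C$.*

*Proof.* Let $\theta$ be the centre and $s=1/\log T$. Let $t_0$ be the least integer with $t_0\ge16N/s^3$ and $N\mid T-t_0$. Then $t_0=O(\log^6T)$. Interval $i$ ends in round $t_i=t_0+iN$, for $i=0,\dots,I$, where $t_I=T$. On interval $0$ set $e_t=0$, and let $m_0=m_1=(1-s)\theta$.

Call an interval $i\ge1$ *live* if $\|m_i-m_0\|\le s/2$. On a live interval, the $e_t$ are $1-s$ times a fresh copy of the block. Otherwise they are zero. With $z_i$ their sum, set

$$m_{i+1}=m_i+W^\dagger Wz_i/t_i .$$

Then $\|\Delta_i\|\le2N/t_i\le s/2$, so $\|m_i-m_0\|\le s$ for all $i$. Hence every $m_i$ and every target has norm at most $(1-s)+s=1$.

By (4), $(m_i)$ is a martingale. Also $\sum_i\|\Delta_i\|^2\le4N/t_0\le s^3/4$. By Chebyshev's inequality, each interval $i\ge1$ is live with probability at least $1-s$.

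Induction gives $WS_{t_i}=t_iWm_{i+1}$. Since martingale increments are orthogonal,

$$\begin{aligned}\frac{\mathbb E\|S_T\|_W^2}T-\sum_t\mathbb E\|\mu_t\|_W^2&=\sum_t\mathbb E\big(\|m_{I+1}\|_W^2-\|\mu_t\|_W^2\big)=\sum_{i=1}^It_i\,\mathbb E\|\Delta_i\|_W^2\\&=\sum_{i=1}^I\frac{\mathbb E\|z_i\|_W^2}{t_i}\ge(1-s)^3\,\frac\sigma N\log\frac T{t_0+N}.\end{aligned}$$

The first claim follows from Lemma 9 and $\sigma/N\le\kappa$.

If $\theta=0$, then $\|g_t\|^2\le\|e_t\|^2+3s$. Since $t_{i-1}\ge iN$, the second claim follows by summing $b/(iN)$ over $i$ and $3s/t$ over $t$. □

### 4.5. Putting Everything Together

Lemmas 6–8 show that, for any corrector,

$$\mathrm{Reg}_T\le\sum_{t=1}^T\alpha_t\big(f(\eta_t,e_t)+\chi\|\mu_t\|_W^2+C\|j_t\|\big)+C\Omega_T+O(1).\tag{8}$$

*Proof of Theorem 4.* Consider an epoch with start $\tau$ and length $N$, so that $N^2\le\tau$. Plain weights give $\mu_{t+1}-\mu_t=e_t/(t+1)$. Throughout the epoch,

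$$\|\mu_t-\mu_\tau\|\le\frac{2(N-1)}{N^2+1}\le N^{-1/3}=\delta .$$

Therefore $e_t\in D$, and Lemma 2 applies. The quantities $\|\eta_t\|$, $\|u_t\|$, $\|j_t\|$ and $|f(\eta_t,e_t)|$ are at most $CN^{2/3}$. The costs sum to at most $\kappa N+CN^{2/3}$, even if the horizon cuts the epoch short.

Replacing $1/t$ by $1/\tau$ changes each weight by at most $N/\tau^2$. It thus changes the weighted cost by at most $CN^{2/3}/\tau$. The single jump and the epoch's share of $\Omega_T$ obey the same bound. So the epoch contributes to (8) at most

$$\frac{\kappa N+CN^{2/3}}\tau\le\sum_{t=\tau}^{\tau+N-1}\frac{\kappa+CN^{-1/3}}t .$$

In this sum, $t\le2T$ and $N\ge\min\{\sqrt t/3,N_0\}$. Since $\sum_tt^{-7/6}$ converges, adding the epochs gives

$$\mathrm{Reg}_T\le(\kappa+CN_0^{-1/3})\log T+O(1).$$

For the lower bound, take $N=\lceil\log^3T\rceil$. Lemma 3 supplies an admissible block with $\sigma/N\ge\kappa-C/\log T$. Apply Lemmas 10 and 8. □

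## 5. A Closed-Form Corrector

We now replace the linear programs by a clipped linear rule. Define

$$\gamma=\big\|Y^\top(Q^2+P)Y\big\|=\max_{\substack{x=Ax+Ba\\(x,a)\ne0}}\frac{x^\top(Q^2+P)x}{x^\top Qx+a^\top a}.$$

The form $x^\top Px$ is the least squared error, in the norm $\|\cdot\|_{Q^2}$, incurred in following a step to $x$ with free controls. Such errors are classical measures of tracking performance (Qiu and Davison, 1993).

Since $P\succeq Q^2$ and $Y\ne0$, we have $\gamma\ge2\|W\|$ and $\gamma>\|Y^\top PY\|$. The second inequality shows that

$$M=(\gamma P^{-1}-H)^{-1}$$

exists and is positive definite.

> Use shrunk weights. In round $t$:
>
> 1. Set $u_t=-K_0(\eta_t+HM\eta_t)-ZY^\top M\eta_t$.
> 2. Let $\tilde\eta=A\eta_t+Bu_t-Xe_t$. Choose $j_t$ so that $\eta_{t+1}=\tilde\eta/\max\{1,\,t^{-1/4}\|\tilde\eta\|_M\}$.

*Figure 3. The Riccati corrector. With it, a round takes $O(n^2+nd)$ operations.*

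The analysis rests on a dissipation inequality of the kind used in $H_\infty$ control (Başar and Bernhard, 1995), and on a matching family of blocks.

**Lemma 11.** *For every $\eta$ and $e$, with $u$ as in Figure 3,*

$$f(\eta,e)+\|A\eta+Bu-Xe\|_M^2\le\|\eta\|_M^2+\gamma\|e\|^2 .$$

**Lemma 12.** *There is a sequence of admissible blocks with centre $0$ whose lengths $N$, values $\sigma$ and energies $b$ satisfy $\liminf\sigma/N\ge\gamma/(4n+2)$ and $\liminf\sigma/b\ge\gamma$.*

**Theorem 13.** *Assume A1 and A2.*

*(i) The algorithm of Figures 1 and 3 satisfies*

$$\mathrm{Reg}_T\le\gamma\sum_{t=1}^T\alpha_t\|g_t\|^2+O(1).$$

*The sum is at most $\sum_t\|g_t\|^2/t$, and at most $G^2(\log T-\log\log T+O(1))$. The additive constant is polynomial in $G,K',C',L',1/(1-\rho)$ and the norms of $A,B,Q,Q^{-1},P,K_0,M$.*

*(ii) Assume also A3, and let $\gamma'\ge0$. If some algorithm has expected regret at most $\gamma'\sum_t\|g_t\|^2/t+o(\log T)$, uniformly over targets of norm at most $G$, then $\gamma'\ge\gamma$.*

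*(iii) $\gamma/(4n+2)\le\kappa\le\gamma$.*

*Proof.* (i) Clipping gives $\|\eta_{t+1}\|+\|u_t\|\le Ct^{1/4}$, so $\Omega_T\le C$. It also gives

$$\|\tilde\eta\|_M^2-\|\eta_{t+1}\|_M^2=2t^{1/4}\|j_t\|_M+\|j_t\|_M^2 .$$

Bound the jump term in (8) by $C_1\|j_t\|_M$, for a fixed constant $C_1$. Lemma 11, followed by maximization over $\|j_t\|_M$, yields

$$f(\eta_t,e_t)+C_1\|j_t\|_M\le\gamma\|e_t\|^2+\|\eta_t\|_M^2-\|\eta_{t+1}\|_M^2+\tfrac14\max\{0,C_1-2t^{1/4}\}^2 .$$

Multiply by $\alpha_t$ and sum. The differences contribute at most zero, because $\eta_1=0$ and the weights decrease. The last term vanishes for $t\ge(C_1/2)^4$. Since $W\preceq\gamma I$, inequality (8) gives

$$\mathrm{Reg}_T\le\gamma\sum_t\alpha_t\big(\|e_t\|^2+\|\mu_t\|^2\big)+O(1).$$

Now apply (6) with $J=I$. All constants used are polynomial in the listed quantities, because $\|Y\|^2\le\|Q^{-1}\|$, $\|Z\|\le1$, and we may take $1-\rho_0^2=1/(\|P\|\|Q^{-1}\|^2)$.

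(ii) Fix a block from Lemma 12 and let $T\to\infty$ in Lemma 10. This gives $\gamma'b\ge\sigma$. Then pass to the limit along the blocks.

(iii) The first inequality follows from Lemma 12. The proof of (i) bounds $\overline{\mathrm{Reg}}_T$ by $\gamma\log T+C$. Hence Lemma 10 gives $\sigma/N\le\gamma$ for every admissible block. □

**Corollary 14.** *Assume A1–A3 and $\operatorname{rank}B=n$. Then $\kappa=\gamma=2\|W\|$, and*

$$R_T^*=2\|W\|\,G^2(\log T-\log\log T)+O(1),$$

*where $W=Q\big(Q+(I-A)^\top(BB^\top)^{-1}(I-A)\big)^{-1}Q$. The Riccati corrector attains this bound.*

For a scalar system, $\kappa=2Q^2B^2/(QB^2+(1-A)^2)$. The corollary also shows that the order $\log\log T$ of the error in Theorem 4 cannot be reduced in general.

The next result shows that FTL-MDP is not optimal, and that the Riccati constant is not always the minimax constant.

**Proposition 15.** *(i) Let $n=d=1$, $A=Q=G=1$ and $B=b>0$, and let $\Pi$ contain a policy with $c=0$. Then $\kappa=2$, while FTL-MDP has $\liminf_T R_T/\log T\ge2+2/b$.*

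*(ii) There is a controllable system with $n=2$ and $d=1$ for which $\kappa<\gamma$.*

## 6. Conclusions and Future Work

The coefficient of $\log T$ in the minimax tracking regret is the largest variance per round of a bounded signal with which no controller can correlate. Under A2 and A3, it does not depend on the bounds or the stability margin of the comparison policies.

We do not know a general closed form for $\kappa$, or a polynomial-time algorithm that attains it on every system. It is also open how large $\gamma/\kappa$ can be, and what the second-order term is when $B$ has rank below $n$. Our additive constants can be large when actuation is weak, so the best regret over short horizons is a separate question.

## A. Proofs

*Proof of Lemma 1.* This is the standard value iteration argument. Let $x^\top P_kx$ be the minimum of $\sum_{i=1}^k\|Qy_i\|^2$ over trajectories with $y_1=x$. Then $P_1=Q^2$ and

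$$P_{k+1}=Q^2+F_k^\top P_kF_k,\qquad F_k=A-B(B^\top P_kB)^\dagger B^\top P_kA,\qquad B^\top P_kF_k=0 .$$

The matrices $P_k$ increase, and they are bounded by stabilizability. The recursion is continuous on positive definite matrices, because $B^\top P_kB$ always has kernel $\ker B$. So the limit $P$ satisfies both equations. The contraction follows from $\|Fx\|_P^2=\|x\|_P^2-\|Qx\|^2$. □

*Proof of Lemma 2.* The set $D$ contains the ball of radius $\delta$ about $0$ and lies in the ball of radius $4$. Until attainment is shown, read the minimum in (5) as an infimum.

(i) The choice $e=0$ gives $V_k\ge0$. Maximization and partial minimization preserve convexity. Substitute $u=u'-K_0\eta$ in (5). If $V_{k-1}$ is $L$-Lipschitz in $\|\cdot\|_P$, then $V_k$ is $(8+\rho_0L)$-Lipschitz in that norm. So $8/(1-\rho_0)$ works for all $k$.

(ii) Let $\underline V_k=\inf V_k$. Put $e^*=-\delta Q\eta/\|Q\eta\|$, with $e^*=0$ if $\eta=0$. Testing (5) with $e^*$, and separately with $u=0$, gives

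$$V_k(\eta)\ge2\delta\|Q\eta\|+\underline V_{k-1},\qquad V_k(0)\le V_{k-1}(0)+C.\tag{9}$$

Thus $V_k$ is coercive for $k\ge1$, and all the minima are attained.

Let $w_k=V_k(0)-\underline V_k$, and let $\eta^*$ minimize $V_k$. By (i) and (9),

$$w_k\le C\|Q\eta^*\|\le\frac C\delta(\underline V_k-\underline V_{k-1})\le\frac C\delta(C+w_{k-1}-w_k).$$

So either $w_k\le w_{k-1}$ or $w_k\le C/\delta$. Since $w_0=0$,

$$V_k(0)-\underline V_k\le C/\delta\quad\text{for all }k.\tag{10}$$

In round $i$ of optimal play, put $k=N-i+1$ and $h_i=V_k(\eta_i)-V_k(0)$. Test the optimal $u_i$ against $e^*$, and use (i) to replace $e^*$ by the actual $e_i$ inside $V_{k-1}$. This gives $V_k(\eta_i)\ge2\delta\|Q\eta_i\|+V_{k-1}(\eta_{i+1})-C$. With (9),

$$h_{i+1}\le h_i-2\delta\|Q\eta_i\|+C.\tag{11}$$

We have $h_1=0$ and $h_i\le C\|Q\eta_i\|$. By (11), $h_i$ rises by at most $C$ per round, and it cannot rise once it exceeds a threshold $C/\delta$. Hence $h_i\le C/\delta$ always. Also $h_i\ge-C/\delta$, by (10).

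Now (11) gives $\|\eta_i\|\le C/\delta^2$ for $i\le N$. The same bound holds for $\eta_{N+1}$, since $u_N=0$. It then holds for $u_i=B^\dagger(\eta_{i+1}-A\eta_i+Xe_i)$. The bound on partial sums follows by telescoping (5) and using $V_k\ge0$.

(iii) The bracket in (5) is convex in $e$, so the adversary may be restricted to the vertices of $D$. By backward induction and (3),

$$\underline V_N=\min_{y_1,(v_t)}\ \max_{e_1,\dots,e_N}\Big[\Big\|\sum_te_t\Big\|_W^2-2\sum_ty_t^\top Qe_t\Big].$$

The maximum is over sequences of vertices, and $v_t$ is a table indexed by the first $t-1$ vertices. Each bracket is affine in $y_1$ and these tables, so this is a finite linear program. Fixing $y_1=\eta$ gives a linear program for (5).

By linear programming duality, there is a distribution on vertex sequences under which the linear part has mean zero for all $y_1,(v_t)$, and the constant part has mean $\underline V_N$. This is the familiar duality behind superhedging (Föllmer and Schied, 2002). The distribution is a neutral block of value $\underline V_N$. After division by $1+2\delta$, it is admissible with centre $\theta/(1+2\delta)$. Thus $\underline V_N\le(1+2\delta)^2\sigma_N$, and (10) completes the proof. □

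*Proof of Lemma 3.* Take an admissible block with length $m$, centre $\theta$ and value $\sigma$. Concatenate $N$ independent copies. Conditioning on earlier copies shows that the result is neutral. By (4), its value is $N\sigma$. Form the game (5) for $\theta$ and $\delta$, and run optimal play against this block. Taking expectations in (3) gives $N\sigma\le V_{mN}(0)$.

In a game of length $k+N$, the learner may begin with optimal play for $N$ rounds. Lemma 2(i) and (ii) then give $V_{k+N}(0)\le V_N(0)+V_k(0)+C/\delta^2$. Hence $V_{mN}(0)\le m(V_N(0)+C/\delta^2)$. Use Lemma 2(iii), divide by $m$, and take the supremum over blocks:

$$N\kappa\le(1+2\delta)^2\sigma_N+C/\delta^2 .$$

Since $\sigma_1\le4\|W\|$, the choice $N=\delta=1$ shows that $\kappa$ is finite. The choice $\delta=N^{-1/3}$, with $\sigma_N\le\kappa N$, gives the stated rate. □

*Proof of Lemma 11.* Put $r=M\eta$ and $q=P^{-1}r$, so that $\eta=\gamma q-Hr$. Since $BZ=(I-A)Y$, the control gives $A\eta+Bu=\gamma Fq-Hr$. For any $z$,

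$$\|z\|_M^2=\max_p\big[2p^\top z-\gamma\|p\|_{P^{-1}}^2+\|p\|_H^2\big].$$

Therefore $f(\eta,e)+\|A\eta+Bu-Xe\|_M^2-\gamma\|e\|^2$ is the maximum over $p$ of

$$\|Qe-p\|_H^2+2r^\top H(Qe-p)-\gamma\big(\|e\|^2+\|p\|_{P^{-1}}^2\big)+2\gamma q^\top(F^\top p-Qe).$$

Let $e'=e+Qq$ and $p'=p-PFq$. Completing squares and using $P=Q^2+F^\top PF$, this expression becomes

$$\|Qe-p+r\|_H^2-\gamma\big(\|e'\|^2+\|p'\|_{P^{-1}}^2\big)+\gamma\|q\|_P^2-\|r\|_H^2 .$$

The last two terms together equal $\|\eta\|_M^2$. Also,

$$Qe-p+r=Qe'-p'+(F-I)^\top PFq .$$

Since $(F-I)Y=-B(Z+K_0Y)$ and $B^\top PF=0$, the matrix $Y^\top$ annihilates the last vector. Hence

$$\|Qe-p+r\|_H^2=\|Y^\top Qe'-Y^\top p'\|^2\le\gamma\big(\|e'\|^2+\|p'\|_{P^{-1}}^2\big),$$

because the matrix $(Y^\top Q\;\;{-Y^\top P^{1/2}})$ has squared norm $\gamma$. □

*Proof of Lemma 12.* Choose a unit vector $w$ such that $\bar x=Yw$ satisfies $\bar x^\top(Q^2+P)\bar x=\gamma$. Let $\Gamma=\sum_{k\ge0}(F^k\bar x)(F^k\bar x)^\top$. For $q$ in the range of $\Gamma$, put

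$$\nu(q)=q^\top\Gamma^\dagger q=\min\Big\{\sum_kc_k^2:\ q=\sum_kc_kF^k\bar x\Big\}.$$

Lemma 1 gives $\sum_k\|QF^k\bar x\|^2=\|\bar x\|_P^2$. Shifting the coefficients $c_k$ gives the first inequality below, and Cauchy–Schwarz gives the second:

$$\nu(Fq+\epsilon\bar x)\le\nu(q)+\epsilon^2,\qquad\|Q(q+\epsilon\bar x)\|^2\le\gamma\big(\nu(q)+\epsilon^2\big).\tag{12}$$

Fix $m$ and let $N=m+\lceil\sqrt m\rceil$. Start from $q_1=0$. Let $\epsilon_t$ be a fresh uniform sign if $t\le m$ and $\nu(q_t)\le2n$. Otherwise let $\epsilon_t=0$. Define

$$q_{t+1}=Fq_t+\epsilon_t\bar x,\qquad e_t=Q(q_t+\epsilon_t\bar x)\ \ (t<N),\qquad e_N=Q^{-1}Pq_N .$$

By (12) and induction, $\nu(q_t)+\epsilon_t^2\le2n+1$. So $\|e_t\|^2\le\gamma(2n+1)$ for $t<N$. Since $q_N=F^{N-m-1}q_{m+1}$, the vector $e_N$ tends to zero uniformly as $m\to\infty$.

By Lemma 1, every trajectory satisfies $y_{t+1}^\top PF=y_t^\top(P-Q^2)$. For $t<N$, this gives

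$$y_t^\top Qe_t=y_t^\top Pq_t-y_{t+1}^\top Pq_{t+1}+\epsilon_t\bar x^\top(Q^2y_t+Py_{t+1}).$$

Summing, and adding the term for $e_N$,

$$\sum_{t=1}^Ny_t^\top Qe_t=\sum_{t=1}^m\epsilon_t\,\bar x^\top(Q^2y_t+Py_{t+1}).\tag{13}$$

Both $y_t$ and $y_{t+1}$ are determined before $\epsilon_t$ is drawn. Thus the block is neutral.

Let $v=\sum_t\mathbb E\epsilon_t^2$. Taking $y_t=\bar x$ in (13) gives $\bar x^\top Q\sum_te_t=\gamma\sum_t\epsilon_t$. Since $\|z\|_W\ge|\bar x^\top Qz|$, the value is at least $\gamma^2v$.

The $\epsilon_t$ are uncorrelated. Hence the energy is at most $\gamma v+o(1)$, and $\mathbb Eq_tq_t^\top\preceq\Gamma$. The latter gives $\mathbb E\nu(q_t)\le n$, so $v\ge m/2$ by Markov's inequality. For large $m$, dividing the block by $\sqrt{\gamma(2n+1)}$ makes it admissible with centre $0$. Both claims follow. □

*Proof of Corollary 14.* If $B$ has rank $n$, then $B^\top PF=0$ forces $F=0$. So $P=Q^2$ and $\gamma=2\|W\|$. The cheapest action that holds the state at $x$ costs $x^\top(I-A)^\top(BB^\top)^{-1}(I-A)x$. Minimizing over $x$ and comparing with (1) gives the formula for $W$. The upper bound is Theorem 13(i).

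For the lower bound, we repeat each outcome of the adversary for the problem without dynamics. Weinberger and Ordentlich (2002) use the same device for delays. Let $I=\lfloor T/2\rfloor$, let $\beta_i$ be the shrunk weights for horizon $I$, and let $w$ be a top unit eigenvector of $W$. Draw signs $\epsilon_i$ with conditional means $b_i=\beta_i\sum_{k<i}\epsilon_k$.

Interval $i$ has two rounds, with $g_t=\epsilon_iw$ and $m_i=b_iw$. If $T$ is odd, we first insert one round with $g_t=\mu_t=0$. Both states in an interval are determined before $\epsilon_i$ is seen, so the blocks are neutral. Lemma 5, applied to the signs, gives $\|\Delta_i\|\le2/i$ and $\|\mathbb E_i\Delta_i\|\le4/i^2$. Lemma 9 now yields

$$\mathbb E\,\overline{\mathrm{Reg}}_T\ge2\|W\|\Big(\frac1I\,\mathbb E\Big(\sum_i\epsilon_i\Big)^2-\sum_i\mathbb Eb_i^2\Big)-C .$$

Taking expectations in the scalar form of (7) shows that the outer parenthesis equals $\sum_i\beta_i=\log T-\log\log T+O(1)$. Lemma 8 completes the lower bound. Comparison with Theorem 4 gives $\kappa=2\|W\|$. □

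*Proof of Proposition 15.* (i) Here $W=1$, so $\kappa=2$. FTL-MDP starts with the optimal regulator $a=-K_*x$. It then minimizes the sum of the relative action-value functions of its past policies under the corresponding losses.

The regulator's Riccati solution is $p=\frac12+\sqrt{\frac14+b^{-2}}$. Its gain is $K_*=b(p-1)$, and its closed loop is $\phi=1-bK_*=1-1/p$. For a policy $-K_*x+c$ and target $g$, the Bellman equation gives the relative state value $px^2+lx$, where

$$l=-2g-2cK_*+2p\phi bc+\phi l .$$

Since $p\phi b=K_*$, we get $l=-2pg$. Up to terms free of $a$, the action value is $a^2+p(x+ba-g)^2$. By induction, FTL-MDP plays $a_t=-K_*(x_t-\bar g_{t-1})$, where $\bar g_t=S_t/t$, and $\bar g_t=S_t=0$ for $t\le0$.

Let the targets alternate between $m$ rounds of $+1$ and $m$ rounds of $-1$. For fixed $m$ and $b$, the sums $S_t$ are bounded and periodic, and

$$x_t=(1-\phi)\sum_{k\ge0}\phi^k\bar g_{t-2-k}=\frac{1-\phi}t\sum_{k\ge0}\phi^kS_{t-2-k}+O(t^{-2}).$$

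A policy with $c=0$ stays at the origin, so $\mathrm{Reg}_T\ge-2\sum_tx_tg_t$. Over a period, $-2S_{t-1}g_t=1-S_t^2+S_{t-1}^2$ has mean $1$, and $g_{t-i}g_t$ has mean at least $1-2i/m$. Hence $-2S_{t-2-k}g_t$ has long-run mean at least $1+2(k+1)-2(k+1)(k+2)/m$. Averaging over $k$ gives

$$\liminf_T\frac{R_T}{\log T}\ge1+2p-O(1/m).$$

Let $m\to\infty$ and use $1+2p\ge2+2/b$.

(ii) For small $\varepsilon>0$, take

$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad Q=ww^\top+\varepsilon I,\qquad w=\frac1{\sqrt5}\begin{pmatrix}-1\\2\end{pmatrix}.$$

Then $Y=\sqrt\omega\,(1,1)^\top$, where $\omega\to5/6$ as $\varepsilon\to0$. Lemma 1 gives $P=Q^2+\operatorname{diag}(p,0)$, where $p\ge0$ solves

$$p^2+\big((Q^2)_{11}-(Q^2)_{22}\big)p=\det Q^2 .$$

Thus $p\to3/5$, and $\gamma/\omega=2\|Q(1,1)^\top\|^2+p\to1$.

Take an admissible block with centre $\theta$. By concatenating copies, we may assume $N\ge\varepsilon^{-2}$, so boundary effects in the averages below are $O(\varepsilon)$. Put $s_t=w^\top e_t$, $r_k=\frac1N\sum_{t\le N-k}\mathbb Es_ts_{t+k}$, and

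$$z_t=(Qe_{t+1})_1+(Qe_{t+2})_2=\frac{2s_{t+2}-s_{t+1}}{\sqrt5}+O(\varepsilon).$$

Neutrality, tested with a single nonzero control $v_t$, gives $\mathbb E[z_t\mid e_1,\dots,e_{t-1}]=0$. Multiply by $1$, $s_{t-1}$ and $s_{t-2}$ in turn, and average. Up to $O(\varepsilon)$, the average mean of $s_t$ is zero, $r_3=r_2/2$, and $r_4=r_3/2$.

The numbers $w^\top\theta+s_t$ lie in $[-1,1]$. Any $c_1,c_2,c_3$ in that interval satisfy $c_1c_2+c_2c_3-c_1c_3\le1$. Apply this at times $(t,t+1,t+3)$ and $(t,t+2,t+4)$. Up to $O(\varepsilon)$, we obtain

$$r_0\le1,\qquad r_1+r_2/2\le1,\qquad r_2\le4/7 .$$

Finally, $\|\sum_te_t\|_W^2=\omega(\sum_tz_t+O(1))^2$, and the $z_t$ are uncorrelated at lags above two. The value per round is therefore

$$\frac\omega5(r_0+2r_1+6r_2-4r_3)+O(\varepsilon)\le\frac\omega5(3+3r_2)+O(\varepsilon)\le\frac{33}{35}\,\omega+O(\varepsilon).$$

The error terms are uniform over blocks. Hence $\kappa<\gamma$ for small $\varepsilon$. □
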